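\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\title{Non-Overlapping Subgraph Frequencies Cannot Count Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subgraph frequencies are a standard way to turn a graph into a vector.
Graph mining methods often count them without overlaps, and the full vector of such frequencies still determines the graph.
We ask whether the frequencies of patterns with at most $R$ vertices approximately determine the number of edges.
The answer changes between maximum degree two and three.
For every $\delta>0$, we construct pairs of unlabeled $n$-vertex forests of maximum degree three whose numbers of edges differ by $\Omega(n)$.
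Their non-overlapping frequencies are equal on every connected pattern with at most $n^{1-\delta}$ vertices, and differ by at most one on every other connected pattern.
Consequently, tiling densities do not determine the local limit of a bounded-degree graph sequence.
For maximum degree two, the number of edges can be estimated.
The optimal error per vertex is $R^{\Theta-1+o(1)}$, where $\Theta$ is the supremum of the real parts of the zeros of the Riemann zeta function.
\end{abstract}

\section{Introduction}

Many learning methods for graphs begin by recording how often each small connected pattern occurs.
One may count all copies of a pattern $H$ in a graph $G$, or one may take the largest number $\nu_H(G)$ of pairwise vertex-disjoint copies.
The second quantity cannot increase when $H$ grows, which lets a mining algorithm prune its search.
\citet{yoshida} use it in \emph{interpretable graph metric learning} (IGML), which learns the weights $m_H\ge0$ of the squared distance
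\begin{equation}\label{eq:igml}
 d_{\bm m}(G,G')=\sum_{H\text{ connected}} m_H\bigl(g(\nu_H(G))-g(\nu_H(G'))\bigr)^2 .
\end{equation}
Here $g(x)$ is, for example, $x$, $\log(1+x)$ or $1_{x>0}$.
They observe that for $g(x)=x$ these features separate any two non-isomorphic graphs, as overlapping counts do \citep{gartner}.

This observation uses patterns as large as the input, whereas in practice the pattern size is capped.
It is therefore natural to ask whether non-overlapping frequencies of bounded size can replace overlapping ones, at least approximately.
We study the simplest overlapping count, the number of edges.
The non-overlapping frequency of an edge is only the matching number, so the edge count has to be inferred with the help of other patterns.

We have not found this question in the literature. We answer it for every degree bound:
\begin{itemize}
\item For maximum degree three or more, the number of edges cannot be estimated within $o(n)$. This holds for unlabeled forests, even when the exact frequencies of all patterns with up to $n^{1-\delta}$ vertices are given.
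\item For maximum degree two, the error per vertex tends to zero as the cap $R$ grows, and we determine its exponent. The error is $R^{-1/2+o(1)}$ if and only if the Riemann hypothesis holds.
\end{itemize}
The first result is our main contribution.
It has consequences for the metric \eqref{eq:igml}, for local limits, and for the mean feature vectors of two classes of trees.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:form} states the two theorems.
Section~\ref{sec:three} constructs the forests, and Section~\ref{sec:two} treats degree two.
Section~\ref{sec:ext} gives the consequences.
The proofs are collected in the appendix.

\section{Related Work}\label{sec:related}

Counting disjoint occurrences is a standard way to obtain a monotone frequency in graph mining \citep{kuramochi,schreiber}.
In graph theory, $\nu_H$ is the $H$-packing or $H$-tiling number.
It is NP-hard to compute for every connected $H$ with at least three vertices \citep{kirkpatrick}.

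The closest results go in the opposite direction to ours, from local information to packing numbers.
In a bounded-degree graph, overlapping counts of connected subgraphs determine the distribution of vertex neighborhoods, which defines the local limit of \citet{benjamini}.
This distribution approximately determines the matching number \citep{nguyen}.
For hyperfinite classes such as bounded-degree forests, neighborhoods of a fixed radius determine the whole graph up to $\eps n$ edge edits \citep{newman}.
One edit changes $\nu_H$ by at most one, so they also determine every $\nu_H$ within $\eps n$.
In a similar spirit, \citet{arvind} study which packing numbers are determined by the Weisfeiler--Leman algorithm.
We show that the converse fails: on forests, non-overlapping frequencies are strictly less informative than overlapping ones.

Pairs of graphs with equal \emph{overlapping} counts up to a given size are well known \citep[see][]{els,klusowski}.
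They can be obtained by linear algebra or by inclusion--exclusion, and we borrow the usual device of comparing even and odd sets of deletions.
Such pairs have equally many edges.
Linear algebra also gives pairs with equal non-overlapping frequencies, but it does not keep the difference in edge density away from zero as $R$ grows.
That is the purpose of our construction.

For paths, our question becomes one of approximating a constant by the functions $\lfloor x/k\rfloor$.
Such approximations underlie Chebyshev's prime number estimates \citep{diamond}.
In a weighted $L^2$ norm they give the Nyman--Beurling criterion for the Riemann hypothesis \citep{beurling,baez}, whose rate is studied by \citet{balazard}.
Our problem leads to a weighted supremum norm.
The analytic ideas we use for it, namely M\"obius coefficients and evaluation of a Mellin transform at a zero, come from this literature.

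\section{Formulation of the Estimation Problem}\label{sec:form}

Graphs are finite, simple and unlabeled, and a \emph{pattern} is a connected graph.
We write $|G|$ and $e(G)$ for the numbers of vertices and edges, $P_j$ for the path with $j$ vertices, and $[r]=\{1,\dots,r\}$.
We write $H\sqsubseteq G$ if $G$ has a subgraph isomorphic to $H$, not necessarily induced.

Two graphs are \emph{$R$-equivalent} if $\nu_H(G)=\nu_H(G')$ for all patterns with $|H|\le R$.
Taking $H=P_1$ shows that they have the same number of vertices.
Define
\[
 \eps_D(R)=\sup\Bigl\{\frac{|e(G)-e(G')|}{|G|}\ :\ G,G'\text{ are $R$-equivalent, with maximum degree at most }D\Bigr\}.
\]
Among all estimators of $e(G)$ from these frequencies, linear or not, the best worst-case error per vertex is $\eps_D(R)/2$.
Clearly $\eps_1(R)=0$ for $R\ge2$.

\begin{theorem}[Degree three]\label{thm:three}
For every $\delta\in(0,1)$ there is $c>0$ such that, for all sufficiently large $n$, there are $n$-vertex forests $G,G'$ of maximum degree three with the following properties:
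\begin{enumerate}
\item[(i)] $\nu_H(G)=\nu_H(G')$ for every pattern with $|H|\le n^{1-\delta}$;
\item[(ii)] $|\nu_H(G)-\nu_H(G')|\le1$ for every pattern $H$;
\item[(iii)] $e(G)-e(G')\ge cn$.
\end{enumerate}
In particular, $\inf_R\eps_D(R)>0$ for every $D\ge3$.
\end{theorem}
\noindent
A connected subgraph of a forest is induced, so the theorem also holds when only induced copies are counted.

Let $\Theta\in[1/2,1]$ be the supremum of the real parts of the zeros of $\zeta$.

\begin{theorem}[Degree two]\label{thm:two}
There is $a>0$ such that $\eps_2(R)=O(e^{-a\sqrt{\log R}})$. Moreover,
\[
 \lim_{R\to\infty}\frac{\log\eps_2(R)}{\log R}=\Theta-1 .
\]
\end{theorem}
\noindent
The exponent is thus at least $-1/2$, with equality exactly when the Riemann hypothesis holds.
The bound $\Theta\le7/8$ stated in a recent preprint \citep{openai} would give $\eps_2(R)\le R^{-1/8+o(1)}$. Our proofs do not use it.

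\section{Creating Indistinguishable Forests}\label{sec:three}

We build trees $F_0,F_1,\dots$, each with $r$ designated leaves $x_1,\dots,x_r$ called \emph{switches}.
For $S\subseteq[r]$, let $F_N-S$ be $F_N$ with the leaves $x_i$, $i\in S$, deleted, and put
\[
 \Delta_N(H)=\sum_{S\subseteq[r]}(-1)^{|S|}\,\nu_H(F_N-S).
\]
The trees with $|S|$ even and those with $|S|$ odd have the same total numbers of vertices and edges.

The plan is as follows.
We will have $\Delta_0(P_2)=-1$, and $\Delta_0$ will vanish on all other small patterns.
Adding an isolated edge to the even side and two isolated vertices to the odd side repairs the matching number and creates a difference of one edge.
The remaining discrepancy is cancelled by $\Delta_1$, the discrepancy left by $\Delta_1$ is cancelled by $\Delta_2$, and so on.
One use of $F_{N+1}$ will cancel $A$ uses of $F_N$, although the sizes of the trees grow at a rate of at most $A/2$.
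The total number of vertices then stays proportional to the difference in edges.

\subsection{Construction}

Fix an integer $h\ge2$, and put
\[
 b=2^h,\qquad r=4b,\qquad A=3^b-2,\qquad L=8r+2,\qquad d_i=2r+2i\quad(i\in[r]).
\]
Let $k\ge1$ be the largest integer with $\kappa:=r2^k+2\le A/2$.
For $h=2$, we have $r=16$, $A=79$, $k=1$ and $\kappa=34$.
A \emph{link} is a path with $L$ edges, and depth is measured in links.
A \emph{fork} of a rooted tree is a vertex with two children.
We use four kinds of rooted trees.

\begin{description}
\item[Hub.] Take the complete binary tree with root $u$ and leaves $w_1,\dots,w_r$, from left to right. Give each $w_i$ one child $z_i$, and replace every edge by a link. Thus $w_i$ has depth $h+2$ and $z_i$ has depth $h+3$. The $b$ vertices of depth $h$ divide the $w_i$ into \emph{blocks} of four.

\item[Fan.] Take the complete binary tree with $2^k$ leaves. Replace each edge at a leaf by two consecutive links, and every other edge by one link. The former parents of the leaves are the \emph{lowest forks}.

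\item[Tails.] For $t=1,2$, the tail $T_t$ starts at its root with a path of three links. The vertex two links from the root is the \emph{gate}, and the end of the path is assigned depth $0$. All leaves have depth $h+k+4$. A vertex is a fork exactly when its depth lies in
\[
 \{0,\dots,h-1\}\cup\{h+1\}\quad\text{for }T_1,\qquad \{0,\dots,h\}\quad\text{for }T_2 .
\]
The tail $T_3$ is a path with two edges, and $T_i$ for $i\ge4$ is a path with four edges, each rooted at an end.

\item[Base marker.] The tree $M_{0,i}$ has two paths of $d_i$ edges descending from its root. Their lower ends are the \emph{knots}. Two copies of $T_i$ are rooted at each knot.
\end{description}

The tree $F_0$ is a hub with $M_{0,i}$ rooted at $z_i$ for each $i$. Its switch $x_i$ is a leaf of $M_{0,i}$.
We obtain $F_{\ell+1}$ from a new hub and $\kappa$ copies of $F_\ell$ in two steps.
\begin{enumerate}
\item Root a fan at each $z_i$. Identify each leaf of the $i$-th fan with the vertex $w_i$ of a separate copy of $F_\ell$. These copies are the \emph{side pieces of type $i$}. Choose one of them, and declare its switch $x_i$ to be the switch $x_i$ of $F_{\ell+1}$.
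\item Join $u$ by a link to a new vertex $o$. For $t=1,2$, take another copy of $F_\ell$, called a \emph{central piece}. \emph{Cut} the tail containing its switch $x_t$ by deleting everything strictly below the gate, and identify the gate with $o$.
\end{enumerate}
The names $u,w_i,z_i$ in $F_\ell$ refer to its newest hub.
Each $F_\ell$ is a tree of maximum degree three, and $|F_\ell|=O(\kappa^\ell)$ for fixed $h$.

The \emph{marker} $M_{\ell+1,i}\subseteq F_{\ell+1}$ is rooted at $z_i$.
It consists of the $i$-th fan together with, in each side piece of type $i$, the link $w_iz_i$ and the marker $M_{\ell,i}$.
The \emph{core} $Z_\ell\subseteq F_\ell$ is the union of the hub and the markers $M_{\ell,1},\dots,M_{\ell,r}$.
The relevant patterns are
\[
 \cC_\ell=\{H: Z_\ell\sqsubseteq H\sqsubseteq F_\ell\},\qquad \cC_{-1}=\emptyset .
\]

\subsection{Amplification}

The missing part of a cut tail can be redrawn from $o$ down through the hub and the fans.
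It then ends at leaves of the fans, because these have depth $h+k+4$.
We call such a drawing a \emph{route}.
In each block, a route for $T_1$ passes through the first two or the last two of the vertices $w_j$.
A route for $T_2$ passes through one of the first two and one of the last two.

For $S\subseteq[r]$, let $y_1,\dots,y_4\in\{0,1\}$ indicate which indices of a given block lie in $S$.
A route for $T_t$ using only indices in $S$ exists exactly when $f_t(S)=1$, where
\[
 f_1=\prod_{\text{blocks}}(y_1y_2\vee y_3y_4),\qquad
 f_2=\prod_{\text{blocks}}(y_1\vee y_2)(y_3\vee y_4).
\]
Let $f=f_1\vee f_2=f_1+f_2-f_1f_2$.
On one block, both conditions hold exactly when at least three variables equal one.
As multilinear polynomials, the block factors of $f_1$, $f_2$ and $f_1f_2$ therefore have top coefficients $-1$, $1$ and $-3$.
Since $b$ and $r$ are even,
\begin{equation}\label{eq:amp}
 \sum_{S\subseteq[r]}(-1)^{|S|}f(S)=(-1)^b+1-(-3)^b=-A .
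\end{equation}
This sum is exponential in $r$, whereas for fixed $k$ the number of pieces is linear in $r$.

\subsection{Frequencies of All Patterns}

Unfolding the recursion, $F_N$ contains $\kappa^{N-\ell}$ copies of $F_\ell$, some of which have been cut at a later step.
We call them the \emph{pieces of level $\ell$}, and their newest hubs the \emph{hubs of level $\ell$}.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\ell,N\ge0$.
\begin{enumerate}
\item[(a)] Every embedding of $M_{\ell,i}$ into $F_N$ sends the root to the vertex $z_i$ of a piece of level $\ell$. If the $i$-th marker of that piece is not cut, the image is that marker.
\item[(b)] Every embedding of $Z_\ell$ into $F_N$ sends the hub onto a hub of level $\ell$, preserving the names $u,w_i,z_i$.
\end{enumerate}
\end{lemma}
\noindent
In particular, $Z_\ell\not\sqsubseteq F_N$ for $N<\ell$, so the classes $\cC_\ell$ are disjoint.
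Rigidity lets us compute the frequencies of their members exactly.

\begin{lemma}[Frequencies within a class]\label{lem:class}
For $H\in\cC_\ell$ and $S\subseteq[r]$,
\[
 \nu_H(F_N-S)=
 \begin{cases}
 0, & N<\ell,\\
 1_{S=\emptyset}, & N=\ell,\\
 r2^k-|S|+f(S), & N=\ell+1,\\
 \gamma_{\ell,N}-|S|, & N\ge\ell+2,
 \end{cases}
\]
where $\gamma_{\ell,N}$ does not depend on $H$ or $S$.
\end{lemma}
\noindent
The third case produces the amplification.
Deleting a switch disables one side piece, and this frees a leaf of a fan for a route.

There remain all the other subtrees of $F_N$, such as long paths.
We do not compute their frequencies.
Instead we use the symmetry of the markers, which lets each such pattern avoid some switch at no loss.

\begin{lemma}[Other patterns]\label{lem:other}
If $\Delta_N(H)\ne0$, then $H=P_2$ or $H\in\cC_\ell$ for some $\ell\le N$.
\end{lemma}

Together with a computation for $P_2$, these lemmas give the following identity.

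\begin{theorem}[Cancellation]\label{thm:cancel}
For every $N\ge0$ and every pattern $H$,
\[
 \Delta_N(H)=1_{H\in\cC_N}-A\cdot1_{H\in\cC_{N-1}}-1_{H=P_2}.
\]
\end{theorem}
\noindent
Put $q=1+A+\dots+A^N$.
Let $G_N$ consist of $q$ isolated edges and, for each $\ell\le N$ and each $S$ of even size, $A^{N-\ell}$ copies of $F_\ell-S$.
Define $G'_N$ in the same way from $2q$ isolated vertices and the sets of odd size.
The sum over $\ell$ telescopes, and we obtain
\begin{equation}\label{eq:pair}
 \nu_H(G_N)-\nu_H(G'_N)=1_{H\in\cC_N},\qquad e(G_N)-e(G'_N)=q .
\end{equation}
After padding with isolated vertices, these are the forests of Theorem~\ref{thm:three} (Appendix~\ref{app:three}).

\section{Graphs of Maximum Degree Two}\label{sec:two}

The parameters of Section~\ref{sec:three} are not used in this section.
The components are now paths and cycles, and $\nu_{P_k}(P_j)=\lfloor j/k\rfloor$.
For a union of paths, estimating the number of edges amounts to estimating the number of components.
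For $\bm c\in\mathbb R^R$, put
\[
 E_{\bm c}(j)=1-\sum_{k\le R}c_k\lfloor j/k\rfloor,\qquad
 \eta(R)=\inf_{\bm c}\ \sup_{j\ge1}\frac{|E_{\bm c}(j)|}{j}.
\]

\begin{lemma}[Duality]\label{lem:dual}
We have $2\eta(R)\le\eps_2(R)\le2\eta(R)+1/R$.
\end{lemma}
\noindent
Linear estimators are therefore essentially optimal.
Appendix~\ref{app:two} shows that the M\"obius function $\mu$ gives the best exponent.
Explicitly, for a union of paths $G$,
\[
 \Bigl|\,e(G)+\sum_{2\le k\le R}\mu(k)\,\nu_{P_k}(G)\Bigr|\le |G|\,R^{\Theta-1+o(1)} .
\]

\section{Extensions}\label{sec:ext}

\subsection{Learned Metrics}

\begin{corollary}\label{cor:metric}
Let $G,G'$ be the forests of Theorem~\ref{thm:three}.
If $\bm m$ is supported on patterns with at most $n^{1-\delta}$ vertices, then $d_{\bm m}(G,G')=0$ for every $g$.
If $\bm m$ is fixed and summable and $g$ is Lipschitz on the non-negative integers, then $d_{\bm m}(G,G')\to0$ as $n\to\infty$.
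\end{corollary}
\noindent
The second statement covers all three choices of $g$ above, and it involves no normalization by $n$.
Meanwhile, turning $G$ into $G'$ requires at least $cn$ edge edits.

\subsection{Local Limits}

\begin{corollary}\label{cor:limit}
There are two sequences of forests of maximum degree three that have different local limits, although for every pattern $H$ the tiling density $\nu_H(G)/|G|$ has the same limit along both.
\end{corollary}

\subsection{Mean Feature Vectors}

The construction also gives a statement about connected graphs, with no cap on the pattern size.

\begin{corollary}\label{cor:mean}
There are random finite trees $T,T'$ of maximum degree three, with finite expected sizes, whose distributions have disjoint supports and satisfy $\mathbb E\,\nu_H(T)=\mathbb E\,\nu_H(T')$ for every pattern $H$.
\end{corollary}
\noindent
Two classes with no graph in common can thus have exactly the same mean feature vector.

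\section{Conclusions}

Non-overlapping subgraph frequencies identify every graph, but from maximum degree three onward they do so unstably.
Forests whose edge counts differ by a linear amount can agree on all patterns of nearly linear size.
For maximum degree two, the edge count can be recovered at a rate governed by the zeros of $\zeta$.

These are worst-case results.
The constant $c$ in our construction is very small, and we make no claim about accuracy on benchmark data.
We leave open whether $n^{1-\delta}$ can be replaced by a constant fraction of $n$, and whether the edge density can be estimated for a single large \emph{connected} graph of bounded degree.

\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Proof of Lemma~\ref{lem:rigid} (Rigidity)}\label{app:rigid}

The hubs of $F_N$ are pairwise disjoint.
A hub is joined to the rest of $F_N$ only at $u$, at the vertices $z_j$, and, if its piece is a side piece of type $i$, at $w_i$.

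For $\ell\ge1$, let $M'_{\ell,i}$ be the subtree of $M_{\ell,i}$ rooted at a lowest fork of its top fan.
It consists of two copies of $M_{\ell-1,i}$, each joined to the fork by a path of three links.
We prove two statements by induction on $\ell$:
\begin{enumerate}
\item[(R1)] An embedding of $M_{\ell,i}$ sends the root to $z_i$ of a piece of level $\ell$. It sends the part from the root down to the knots onto the corresponding part of the $i$-th marker of that piece.
\item[(R2)] For $\ell\ge1$, an embedding of $M'_{\ell,i}$ sends the root to a lowest fork of the $i$-th fan at a hub of level $\ell$, and uses the two edges below that fork.
\end{enumerate}

Two vertices of degree three in $F_N$ are at distance at least $L$, unless both lie among the root and the two knots of one base marker $M_{0,j}$.
In that case their distance is $d_j$ or $2d_j$.
We have $d_j\le4r<2d_i<L$ for all $i,j$.
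Hence the two knots of $M_{0,i}$ are sent to the two knots of a base marker of type $i$.
This proves (R1) for $\ell=0$.

Let $\ell\ge1$, and embed $M'_{\ell,i}$.
By (R1), the roots of its two markers are sent to the vertices $z_i$ of two distinct hubs of level $\ell-1$, and the edges below these vertices are used.
Each path of three links therefore starts along $z_iw_i$.
It then either stays in its own hub, or leaves at $w_i$ and ends at a lowest fork of the $i$-th fan at a hub of level $\ell$.
The two hubs are disjoint and contain no such fork.
Since the two paths have a common end, both leave their hubs, which proves (R2).

Now embed $M_{\ell,i}$, and apply (R2) at each lowest fork of its top fan.
At the image of such a fork, the only unused edge leads upward.
Two sibling forks are therefore sent to siblings, and their parent to the parent.
Repeating this up the fan proves (R1).

By (R1), the tails of $M_{\ell,i}$ enter distinct tails of the marker of the piece.
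An uncut tail is attached only at its root and has the same size as the tail that enters it, so it is covered entirely.
This proves (a).

For (b), apply (R1) to each marker of $Z_\ell$.
The path from $z_i$ must continue upward to $w_i$ of a hub of level $\ell$.
One link later it must reach a vertex of degree three.
Leaving the hub at $w_i$ would lead to a vertex of degree two, so the path stays in the hub.
The two paths meeting at a fork of depth $h+1$ thus lie in the same hub, and use the two edges below the corresponding fork.
Continuing upward as before proves (b). \qed

\section{Proof of Lemma~\ref{lem:class} (Frequencies within a Class)}

The cases $N\le\ell$ follow from Lemma~\ref{lem:rigid}, because a copy of $Z_\ell$ in $F_\ell$ contains every switch.
Let $N>\ell$.
Since $\nu_{F_\ell}\le\nu_H\le\nu_{Z_\ell}$, it suffices to prove the upper bound for $Z_\ell$ and the lower bound for $F_\ell$.

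\paragraph{Defects.}
A \emph{defect} of a piece is either a switch of $F_N$ lying in it, or a cut made in it after it was formed.
A piece $Q_p$ of level $p<N$ has at most one defect.
To see this, consider the chain of pieces $Q_p\subseteq\dots\subseteq Q_{N-1}$ containing it.
It contains the switch $x_i$ of $F_N$ only if all of these are side pieces of type $i$.
It is cut in the formation of $Q_{j+1}$ only if $Q_j$ is central and $Q_p,\dots,Q_{j-1}$ are side pieces.
At most one of these events occurs.
In either case the defect lies in a marker of $Q_p$.

Pieces of level $\ell$ are disjoint, except that two pieces cut at the same vertex $o$ share that vertex.

\paragraph{Copies of the core.}
Fix a family of disjoint copies of $Z_\ell$ in $F_N-S$.
By Lemma~\ref{lem:rigid}, each copy contains the hub of a piece of level $\ell$, which we call \emph{occupied}.
Distinct copies occupy distinct pieces.
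A piece with a deleted switch is uncut, so by Lemma~\ref{lem:rigid}(a) it is not occupied.

Suppose that a cut piece is occupied.
By (R1), one tail $T_t$ of the copy follows the cut tail to $o$.
One link later it must reach a vertex of degree three, so it goes to $u$ rather than up the other cut tail.
It then descends through that hub and passes through $2b$ vertices $w_j$, $j\in J$, where $f_t(J)=1$.
It can leave the hub at $w_j$ only if the hub belongs to a side piece of type $j$.
For every other $j\in J$, it continues through $z_j$ and ends at a leaf of the $j$-th fan.
Since the copy contains $o$, at most one of the two pieces cut at $o$ is occupied.

\paragraph{The case $N=\ell+1$.}
At most $r2^k-|S|$ side pieces and one central piece are occupied.
Suppose that a central piece is occupied and $f(S)=0$.
Then some $j\in J$ is not in $S$.
The leaf reached in the $j$-th fan belongs to the hub of a side piece with no deleted switch, and that piece cannot be occupied.
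This gives the upper bound $r2^k-|S|+f(S)$.

Conversely, the side pieces with no deleted switch are $r2^k-|S|$ disjoint copies of $F_\ell$.
If $f_t(S)=1$, we complete the corresponding central piece by a route that ends in side pieces with deleted switches.
This gives one more disjoint copy.

\paragraph{The case $N\ge\ell+2$.}
Let $\alpha$ be the number of side pieces of level $\ell$ with no defect.
Let $\beta$ be the number of hubs of level at least $\ell+2$.

Consider a piece $Q$ of level $\ell+1$.
It has at most one defect, so at most one of its side pieces has a defect.
At most one of its central pieces is occupied.
If one is, then its tail reaches at least $2b-1\ge2$ side pieces of $Q$, which are unoccupied, and one of these has no defect.
Summing over $Q$, the central pieces and the side pieces with no defect account for at most $\alpha$ copies.
The cut side pieces form $\beta$ pairs, each sharing a vertex $o$, and account for at most $\beta$ copies.
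The side pieces containing switches account for at most $r-|S|$.
The total is at most $\alpha+\beta+r-|S|$.

Conversely, take the $\alpha+r-|S|$ side pieces of level $\ell$ that are uncut and have no deleted switch.
At each hub of level at least $\ell+2$, use a route to complete the piece of level $\ell$ whose tail $T_1$ was cut there.
If the hub belongs to a side piece of type $i$, choose the route to avoid $w_i$, using the other half of its block.
Routes at different hubs could meet only at such a vertex $w_i$, so they are disjoint.
They end in hubs of level at least $\ell+1$, so they meet pieces of level $\ell$ only at their starting vertices $o$.
We obtain $\alpha+\beta+r-|S|$ disjoint copies of $F_\ell$, and we may take $\gamma_{\ell,N}=\alpha+\beta+r$. \qed

\section{Proof of Lemma~\ref{lem:other} (Other Patterns)}

Assume $\Delta_N(H)\ne0$, and root $F_N$ at $u$.
For a vertex $v$ on the path from $z_i$ to $x_i$, let $B_v$ be the subtree consisting of $v$ and its descendants.
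Put $M_v=B_v\cap M_{N,i}$.
We claim that, for every $i$ and every such $v$,
\begin{equation}\label{eq:alt}
 H\sqsubseteq B_v-v\qquad\text{or}\qquad M_v\sqsubseteq H .
\end{equation}
This is trivial for $v=x_i$, so let $v\ne x_i$.
Since $\Delta_N(H)\neq0$, there is $S\not\ni i$ such that deleting $x_i$ from $F_N-S$ decreases $\nu_H$.
Every maximum packing of $H$ in $F_N-S$ therefore covers $x_i$.

At each fork of $M_{N,i}$, the two branches of $F_N$ below it are isomorphic by a map that respects the marker.
Hence automorphisms of $B_v$ fixing $v$ carry $x_i$ to every childless vertex of $M_v$.
They extend to automorphisms of $F_N-S$, because $B_v$ contains no other switch.
A maximum packing thus covers all these vertices.
If $H\not\sqsubseteq B_v-v$, every copy meeting $B_v-v$ contains $v$.
A single copy then contains $M_v$, which proves \eqref{eq:alt}.

\paragraph{Small patterns.}
Suppose that $H$ does not contain some base marker $M_{0,i}$.
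By \eqref{eq:alt}, $H$ embeds in $M_{0,i}$ minus its root.
By Lemma~\ref{lem:rigid}(a), it then contains no base marker.
Applying \eqref{eq:alt} again gives $H\sqsubseteq M_{0,j}$ for every $j$.

Let $v$ be the lowest vertex on the path to $x_j$ with $H\sqsubseteq B_v$.
It lies in a base marker, so $B_v=M_v$.
Each component of $B_v-v$ is isomorphic to $B_{v'}$, where $v'$ is the child of $v$ on the path.
Thus $H\not\sqsubseteq B_v-v$, and \eqref{eq:alt} gives $H\cong B_v$.

For $j=3$, the tree $B_v$ is $P_1$, or $P_2$, or has two vertices of degree one at distance four.
For $j=4$, it never has two vertices of degree one at distance four.
Hence $H$ is $P_1$ or $P_2$.
Since $\nu_{P_1}(F_N-S)=|F_N|-|S|$ gives $\Delta_N(P_1)=0$, we have $H=P_2$.

\paragraph{Large patterns.}
Otherwise, let $\ell\le N$ be the largest level such that $M_{\ell,i}\sqsubseteq H$ for all $i$.
If $\ell=N$, take a copy of $H$ in $F_N$, which exists because $\Delta_N(H)\ne0$.
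By Lemma~\ref{lem:rigid}(a), it contains all the markers.
Being connected, it contains $Z_N$, so $H\in\cC_N$.

If $\ell<N$, choose $i$ with $M_{\ell+1,i}\not\sqsubseteq H$.
By \eqref{eq:alt}, $H$ embeds in the part of $F_{\ell+1}$ below $z_i$.
By (R2), $H$ then contains no $M'_{\ell+1,j}$ with $j\ne i$.
For each $j\ne i$, apply \eqref{eq:alt} at the vertex $v$ on the path to $x_j$ for which $M_v$ is a copy of $M'_{\ell+1,j}$.
This gives an embedding $\varphi_j$ of $H$ into $F_\ell^{(j)}$, the tree $F_\ell$ with a path of $2L-1$ edges attached at $w_j$.

The tree $F_\ell^{(j)}$ is a subtree of $F_{\ell+1}$ containing only one hub of level $\ell$.
As above, $\varphi_j(H)$ contains its core $Z_\ell$.
Take distinct $j,j'\ne i$.
By Lemma~\ref{lem:rigid}(b), the map $\varphi_{j'}\varphi_j^{-1}$ sends $w_j$ to $w_j$, and this vertex has degree two in $F_\ell^{(j')}$.
It therefore has degree two in $\varphi_j(H)$, where both of its edges belong to the core.
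So $\varphi_j(H)$ does not use the attached path, and $Z_\ell\subseteq\varphi_j(H)\subseteq F_\ell$. \qed

\section{Proofs of Theorems~\ref{thm:cancel} and~\ref{thm:three}}\label{app:three}

\paragraph{Theorem~\ref{thm:cancel}.}
The alternating sums of $1$ and of $|S|$ vanish.
For $H\ne P_2$, the identity therefore follows from Lemmas~\ref{lem:class} and~\ref{lem:other} and from \eqref{eq:amp}.

For $H=P_2$, note that all the lengths in the construction are even.
Hence $F_N$ arises from a tree $U$, whose vertices include the switches, by subdividing each edge once.
Root $U$ at any vertex, and match each other vertex with the midpoint of the edge to its parent.
This matching of $F_N$ misses only the root, so $\nu_{P_2}(F_N)=|U|-1$.
If $S\ne\emptyset$, choose a deleted switch as the root.
The remaining pairs form a matching of $F_N-S$ of size $|U|-|S|$.
It is maximum, because every edge has an end in $U$.
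Thus $\nu_{P_2}(F_N-S)=|U|-|S|-1_{S=\emptyset}$, and $\Delta_N(P_2)=-1$. \qed

\paragraph{Theorem~\ref{thm:three}.}
The choice of $k$ gives $2^k>(A-4)/(4r)$.
Since $A$ is exponential in $r$, we can fix $h$ so large that $2^k\ge A^{1-\delta/2}$.
Because $|F_\ell|=O(\kappa^\ell)$ and $\kappa\le A/2$, there is a constant $C$ such that
\[
 |G_N|=|G'_N|\le2q+2^{r-1}\sum_{\ell\le N}A^{N-\ell}|F_\ell|\le CA^N .
\]
Given a large $n$, take the largest $N$ with $CA^N\le n$.
Add isolated vertices to $G_N$ and $G'_N$ until each has $n$ vertices.
This preserves \eqref{eq:pair}, which gives (ii).
It also gives (iii), since $q\ge A^N>n/(CA)$.
Finally, every pattern in $\cC_N$ contains $M_{N,1}$, so its number of vertices is at least
\[
 2^{kN}\ge\bigl(n/(CA)\bigr)^{1-\delta/2}>n^{1-\delta}
\]
for large $n$. This proves (i). \qed

\section{Proof of Lemma~\ref{lem:dual} (Duality)}

Let $G,G'$ be $R$-equivalent, with $n$ vertices and maximum degree at most two.
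They have the same number of cycles of each length at most $R$, and we remove these from both.
We then delete one edge from each remaining cycle.
This changes no frequency of a pattern with at most $R$ vertices, and it changes $e(G)-e(G')$ by at most $n/R$.
A union $\Gamma$ of paths $P_{j_1},\dots,P_{j_s}$ has $|\Gamma|-s$ edges, and
\[
 s=\sum_{k\le R}c_k\nu_{P_k}(\Gamma)+\sum_{p\le s}E_{\bm c}(j_p).
\]
The last sum is at most $n\sup_j|E_{\bm c}(j)|/j$ in absolute value. This gives the upper bound.

For the lower bound, define $\eta_J$ like $\eta(R)$, but with the supremum restricted to $j\le J$, where $J\ge R$.
We have $\eta_J\le1$, and the matrix $(\lfloor j/k\rfloor)_{j,k\le R}$ is unitriangular.
The minimizers therefore lie in a bounded set, and taking a limit point shows that $\eta_J\to\eta(R)$.
By linear programming duality,
\[
 \eta_J=\max\Bigl\{\sum_{j\le J}a_j\ :\ \sum_{j\le J}j|a_j|\le1,\ \ \sum_{j\le J}a_j\lfloor j/k\rfloor=0\text{ for all }k\le R\Bigr\}.
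\]
If $\eta_J>0$, take a rational maximizer and clear denominators.
Let $G$ contain $a_j$ copies of $P_j$ when $a_j>0$, and let $G'$ contain $-a_j$ copies when $a_j<0$.
These graphs are $R$-equivalent and have $n=\frac12\sum_j j|a_j|$ vertices each.
Their edge counts differ by $\sum_ja_j\ge2\eta_Jn$. \qed

\section{Proof of Theorem~\ref{thm:two} (Degree Two)}\label{app:two}

By Lemma~\ref{lem:dual}, it suffices to prove both assertions for $\eta(R)$.

\paragraph{Upper bounds.}
Let $\cM(x)=\sum_{k\le x}\mu(k)$.
We use two classical estimates.
First, $\cM(x)=O(xe^{-2a\sqrt{\log x}})$ for some $a>0$ \citep[Section~6.2]{mv}.
Second, $\cM(x)=O(x^\theta)$ for every $\theta>\Theta$.
The latter is Littlewood's theorem; the proof in \citet[Sections~14.2 and~14.25]{titchmarsh} applies with $\Theta$ in place of $1/2$.

Take $c_k=\mu(k)$ and $R\ge2$.
The identity $\sum_{k\le j}\mu(k)\lfloor j/k\rfloor=1$ gives
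\[
 E_{\bm c}(j)=\sum_{R<k\le j}\mu(k)\lfloor j/k\rfloor=\sum_{1\le p\le j/R}\bigl(\cM(j/p)-\cM(R)\bigr),
\]
where $p$ runs over integers.
If $\Theta<\theta<1$, the second estimate bounds this by $O(jR^{\theta-1})$.
If $\Theta=1$, we use the trivial bound $\eta(R)\le1$.
In both cases $\eta(R)\le R^{\Theta-1+o(1)}$.

The first estimate gives $\cM(x)=O(e^{-a\sqrt{\log R}}\,x/\log^2x)$ for $x\ge R$.
Grouping $j/p$ into dyadic ranges shows that $\sum_{p\le j/R}1/(p\log^2(j/p))=O(1)$.
Hence $E_{\bm c}(j)=O(je^{-a\sqrt{\log R}})$.

\paragraph{Lower bound.}
Fix $\delta>0$ and a zero $\rho$ of $\zeta$ with real part $\beta\in(0,1)$.
Implied constants may depend on $\delta$ and $\rho$.
Take any $\bm c$ with $\lambda:=\sup_j|E_{\bm c}(j)|/j\le1$, and put
\[
 E(x)=1_{x\ge1}-\sum_{k\le R}c_k\lfloor x/k\rfloor,\qquad \Pi(s)=\sum_{k\le R}c_kk^{-s}.
\]
Then $|E(x)|\le\lambda x$, and $E$ vanishes on $[0,1)$.
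For $j\le R$, the sum $\sum_{k\mid j}c_k=1_{j=1}-E(j)+E(j-1)$ has absolute value at most $2j$.
M\"obius inversion gives $|c_k|\le2k^2$.
For $\Re s>1$,
\begin{equation}\label{eq:mellin}
 \int_1^\infty E(x)x^{-s-1}\,dx=\frac{1-\zeta(s)\Pi(s)}{s}.
\end{equation}

Define
\[
 W(t)=\frac1{2\pi i}\int_{\Re w=2}e^{w^2}(\rho+w)(\rho+w-1)\,t^{-w}\,\frac{dw}{w}.
\]
We have $W(t)=O(t^{-2})$, and moving the contour to $\Re w=-1$ shows that $W$ is bounded on $(0,1]$.
With $X=R^{1+\delta}$, it follows that
\[
 I:=\int_1^\infty E(x)x^{-\rho-1}W(x/X)\,dx=O(\lambda X^{1-\beta}).
\]
On the other hand, Fubini's theorem and \eqref{eq:mellin} give
\[
 I=\frac1{2\pi i}\int_{\Re w=2}e^{w^2}X^w(\rho+w-1)\bigl(1-\zeta(\rho+w)\Pi(\rho+w)\bigr)\frac{dw}{w}.
\]
The factor $\rho+w-1$ cancels the pole of $\zeta$.
The only pole is thus at $w=0$, with residue $\rho-1$.
Move the contour to $\Re w=-B$, where $B=4/\delta$.
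This is permitted because $\zeta$ grows polynomially in vertical strips.
On the new line $|\Pi(\rho+w)|\le2R^{3+B}$, so
\[
 I=\rho-1+O(X^{-B}R^{3+B})=\rho-1+O(1/R).
\]
Comparing the two estimates gives $\lambda=\Omega(R^{-(1+\delta)(1-\beta)})$ for large $R$, uniformly in $\bm c$.
Letting $\delta\to0$ and $\beta\to\Theta$ proves $\eta(R)\ge R^{\Theta-1-o(1)}$. \qed

\section{Proofs of Corollaries~\ref{cor:metric}--\ref{cor:mean}}

The first statement of Corollary~\ref{cor:metric} follows from Theorem~\ref{thm:three}(i).
For the second, parts (i) and (ii) give $d_{\bm m}(G,G')=O\bigl(\sum_{|H|>n^{1-\delta}}m_H\bigr)$, which tends to zero.

For Corollary~\ref{cor:limit}, take the pairs of Theorem~\ref{thm:three}.
By a diagonal argument, pass to a subsequence along which all neighborhood frequencies and all tiling densities converge.
The limiting tiling densities agree by (i).
The expected root degrees of the two local limits differ by at least $2c$, by (iii).

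For Corollary~\ref{cor:mean}, fix $h$.
Let $\sigma_h$ be the signed measure on isomorphism classes of trees obtained by placing mass $(1-1/A)A^{-\ell}(-1)^{|S|}$ on $F_\ell-S$, for all $\ell\ge0$ and $S\subseteq[r]$.
Its total mass is zero, and $\sum_T|\sigma_h(T)|\,|T|<\infty$ because $\kappa<A$.
Theorem~\ref{thm:cancel} gives
\[
 \sum_T\sigma_h(T)\,\nu_H(T)=-1_{H=P_2}\qquad\text{for every pattern }H .
\]
Let $F$ be the tree $F_0$ for $h=2$.
No other tree $F_\ell-S$ for $h=2$ has the same size, so $\sigma_2(F)\ne0$.
Choose $h'$ so large that every tree in the support of $\sigma_{h'}$ is larger than $F$.
Then $\sigma_2-\sigma_{h'}$ is non-zero, has total mass zero, and annihilates every $\nu_H$.
Its normalized positive and negative parts are the required distributions. \qed

\end{document}
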